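# Learned Structural Interventions Are Complete Invariants at Finite Width and Weisfeiler–Leman Colors at Infinite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Conjoint attention biases the scores of a graph attention layer by a Gram matrix $VV^T$ fitted to the graph. We determine how much of the graph this fitting computes. The embedding $V$ has $r$ columns and follows the stationary law of noisy gradient descent, and its Gram matrix is averaged over the noise. Under the Euclidean loss, the result is a spectral invariant. Under the Kullback–Leibler loss or the skip-gram loss, two exact characterizations hold for almost every choice of hyperparameters, simultaneously on graphs of all sizes. At every finite width, including $r=1$, **a single entry of the mean Gram matrix determines the graph and the node pair up to isomorphism**. At infinite width, two entries agree exactly when their pairs have the same color in the symmetrized two-dimensional Weisfeiler–Leman refinement. Consequently, one conjoint attention layer with one channel separates all non-isomorphic graphs, and one strictly convex fitting problem yields the stable 3-WL coloring. The proofs use Hilbert's irreducibility theorem and Ax's theorem, and are unconditional.

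## 1 Introduction

Message-passing graph neural networks (GNNs), including graph attention networks [1], are no more expressive than the 1-dimensional Weisfeiler–Leman test (1-WL) [2, 3]. He, Ong and Bai [4] introduced Graph conjoint attention networks (CATs), whose attention scores also depend on a *structural intervention* $C=VV^T$. This matrix is obtained by minimizing a distance to a prior matrix, such as the adjacency matrix. Their framework permits any distance, and their experiments use the Euclidean one.

The analysis in [4] takes $C$ as given and compares the aggregation step with 1-WL. But fitting $C$ is itself a global computation on the graph, to which the 1-WL bound does not apply. The expressive power of a CAT therefore depends on an earlier question: *what does a learned node embedding know about its graph?* Skip-gram embeddings are commonly understood as implicit matrix factorizations [5, 6], which suggests that they know only spectral information.

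We show that this is right for the Euclidean loss and wrong for the Kullback–Leibler (KL) and skip-gram losses. Our contributions for these two losses are as follows.

- At every finite width, the mean inner product of two learned node vectors is a complete invariant of the graph together with that unordered pair. A similar scalar is complete for node sets of any given size.
- At infinite width, the intervention has exactly the power of symmetrized pair refinement, and no other convex entrywise loss does better. Fitting three coupled copies of the graph gives exactly 3-WL.
- A CAT with one layer and one channel attains these powers at the node level. At infinite width it is strictly stronger than spectral invariant GNNs. At finite width it is stronger than every level of the WL hierarchy.

## 2 Related works

**Spectral encodings.** GNNs built on spectral projectors are strictly weaker than 3-WL [7], and Gai et al. [8] determined which homomorphism counts they compute. Huang, Yau and Yueh [9] studied the two-point function of a Gaussian field on a graph. They observed that it is bounded by pair refinement and suggested that other field theories might give stronger invariants. Our finite-width intervention is the two-point function of a fixed non-Gaussian field, and it is complete.

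**Random embeddings.** Relational pooling [10] and random node initialization [11] obtain universality from node identifiers and a sufficiently large downstream network. Closest to Theorem 1 is the work of Srinivasan and Ribeiro [12]. They show that there *exist* a random embedding and readout functions whose expectations are most-expressive representations of node sets. We prove that standard losses already produce such an embedding. One dimension suffices, and the readout for pairs is the inner product.

**Convex problems and pair refinement.** Symmetrized pair refinement computes the Jordan closure of a matrix [13]. Permenter and Parrilo [14] use Jordan algebras to reduce semidefinite programs, and Qian and Morris [15] show that equal colors force equal entries in their solutions. The upper bound in Theorem 2 follows this idea. Our contribution is the converse: one fixed convex problem separates *all* colors on *all* graphs. A related phenomenon is known for equilibria of coupled systems under arbitrary admissible perturbations [16], whereas we vary only a few scalars.

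**Generic parameters and transcendence.** We borrow from [17, 18] the use of analyticity to find parameters that work on countably many inputs at once. Kojelis and Lutz [19] use Schanuel's conjecture to match 1-WL with rational weights. We use its proved functional analogue [20], applied to the solution of an optimization problem.

## 3 Conjoint attention with learned interventions

### 3.1 Notations and preliminaries

A graph $G$ is finite, simple and undirected, with node set $[N]$ and adjacency matrix $A$. The set $\mathcal N_i$ consists of $i$ and its neighbors. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\langle X,Z\rangle=\sum_{ij}X_{ij}Z_{ij}$.

A *prior* is a symmetric matrix $Y$ with nonnegative rational entries. The main example is $Y=A$. Edge weights are allowed, and labels from a countable alphabet can be placed on the diagonal. An isomorphism $Y\to Y'$ is a bijection $\pi$ of the nodes with $Y'_{\pi i,\pi j}=Y_{ij}$.

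*Symmetrized pair refinement* starts from $\chi_0(i,j)=(Y_{ij},\delta_{ij})$ and sets

$$
\chi_{n+1}(i,j)=\Big(\chi_n(i,j),\ \big\{\!\!\big\{\,\{\chi_n(i,u),\chi_n(u,j)\}:u\in[N]\,\big\}\!\!\big\}\Big),\tag{1}
$$

where the inner pair is unordered. Two node pairs, possibly from different priors, have the same *Jordan color* if their colors agree for every $n$. Making the inner pair ordered gives the 2-FWL test, which separates the same graphs as 3-WL.

### 3.2 Structural interventions learned with noise

For positive semidefinite $K$, let

$$
F_Y(K)=\sum_{i,j}\psi(K_{ij},Y_{ij})+\lambda\operatorname{tr}K .\tag{2}
$$

When $K=VV^T$, the last term is weight decay. We consider three losses:

$$
\begin{aligned}
\text{Euclidean:}\quad&\psi(x,y)=bx^2-ayx,\\
\text{KL:}\quad&\psi(x,y)=be^x-ayx,\\
\text{skip-gram:}\quad&\psi(x,y)=ay\log(\kappa+e^{-x})+\tfrac b\kappa\log(1+\kappa e^x).
\end{aligned}
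$$

Up to scaling and additive constants, the first is the factorization loss of [4], and the second is the generalized KL divergence between $ay/b$ and $e^x$. The third is the symmetric skip-gram loss [21] with uniform negative sampling, positive weight $a$, negative weight $b/\kappa$ and logit bias $\log\kappa$. The hyperparameters $\theta=(a,b,\lambda)$, or $(a,b,\lambda,\kappa)$, are positive.

For a width $r\ge1$, let $V\in\mathbb R^{N\times r}$, with rows $v_i$, have density proportional to

$$
\exp\!\big(-\tfrac r2F_Y(VV^T)\big).\tag{3}
$$

This is the stationary law of Langevin training at temperature $2/r$. For fixed $r$, the temperature can be absorbed into $a,b,\lambda$. We define the interventions

$$
C^{(r)}(Y)=\mathbb E_Y[VV^T],\qquad
C^{(\infty)}(Y)=\mathop{\arg\min}_{K\succ0}\ \Phi_Y(K),\quad \Phi_Y=F_Y-\log\det .\tag{4}
$$

Lemma 1 shows that $C^{(r)}\to C^{(\infty)}$. The log-determinant thus arises from the noise, as it does in the wide limit of Bayesian networks in [22].

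### 3.3 Conjoint attention layer

Let $f_{ij}$ be the feature-based scores of [1]. Given an intervention $C$ and an inverse temperature $\beta>0$, the structural scores are

$$
s_{ij}=\frac{\exp(\beta C_{ij})}{\sum_{u\in\mathcal N_i}\exp(\beta C_{iu})}.
$$

The *Implicit* strategy of [4] takes $\alpha_{ij}=(1-\rho)f_{ij}+\rho s_{ij}$ with $0<\rho<1$. The *Explicit* strategy takes $\alpha_{ij}\propto f_{ij}s_{ij}$, normalized over $\mathcal N_i$. For $\epsilon>0$, the layer computes

$$
h_i'=\Big(1+\frac{\epsilon}{|\mathcal N_i|}\Big)\alpha_{ii}Wh_i+\sum_{j\in\mathcal N_i\setminus\{i\}}\alpha_{ij}Wh_j .\tag{5}
$$

This self-weight corresponds to the computation in the proof of Corollary 1 of [4]. Eq. (9) of that paper has $\alpha_{ii}+\epsilon/|\mathcal N_i|$ instead. The difference matters: with the additive form, the output on a regular graph with constant features does not depend on the scores.

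The *scalar CAT* is one layer (5) with $h_i=1$ and $W=1$. Its output is $o_i=1+\epsilon\alpha_{ii}/|\mathcal N_i|$.

## 4 Theoretical analysis

A statement holds for *generic* hyperparameters if it holds outside one Lebesgue-null set that does not depend on the priors, their sizes, or the width. All proofs are in the appendix.

We begin with the Euclidean loss, which is limited by its orthogonal symmetry.

**Proposition 1.** *Under the Euclidean loss, for every $r\le\infty$, the matrix $C^{(r)}(Y)$ is a linear combination of the spectral projectors of $Y$. The coefficients depend only on $r$, $\theta$ and the spectrum of $Y$.*

The other two losses lack this symmetry. Our main result is that, at finite width, isomorphisms account for every coincidence between entries.

**Theorem 1.** *Take the KL or skip-gram loss with generic $\theta$. Let $1\le r<\infty$, and let $Y,Y'$ be priors of any sizes.*

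*(a) $C^{(r)}_{ij}(Y)=C^{(r)}_{i'j'}(Y')$ if and only if some isomorphism $Y\to Y'$ maps $\{i,j\}$ onto $\{i',j'\}$. Diagonal entries are included.*

*(b) Let $T,T'$ be nonempty node sets of equal size. Then $\mathbb E_Y\prod_{i\in T}\|v_i\|^2=\mathbb E_{Y'}\prod_{i\in T'}\|v_i\|^2$ if and only if some isomorphism $Y\to Y'$ maps $T$ onto $T'$.*

In the terminology of [12], these scalars are most-expressive representations of nodes, links, and node sets of a given size. The proof expands (3) in the weight $b$, which gives Gaussian integrals indexed by multigraphs. As functions of the weight decay, these integrals have singularities at the eigenvalues of the multigraphs. We construct a multigraph with an eigenvalue that no competing multigraph shares, and recover the prior from that singularity.

Completeness is lost in the wide limit, and we can say exactly what remains.

**Theorem 2.** *Take the KL or skip-gram loss with generic $\theta$. For priors $Y,Y'$ of any sizes, $C^{(\infty)}_{ij}(Y)=C^{(\infty)}_{i'j'}(Y')$ if and only if the two pairs have the same Jordan color.*

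*The "if" direction holds for every loss $\psi$ that is convex and differentiable in its first argument, provided $\Phi_Y$ and $\Phi_{Y'}$ have compact sublevel sets.*

Thus the minimizer performs all rounds of (1), although the objective contains neither a hash function nor a depth parameter. The restriction to unordered pairs can be removed by changing the prior. Put

$$
\widehat A=I_3\otimes A+\begin{pmatrix}2&3&4\\3&5&6\\4&6&7\end{pmatrix}\otimes I_N ,
$$

and let $C^{12}(G)$ be the $(1,2)$ block of $C^{(\infty)}(\widehat A)$.

**Corollary 1.** *For the KL or skip-gram loss with generic $\theta$, $C^{12}_{ij}(G)=C^{12}_{i'j'}(G')$ if and only if the ordered pairs $(i,j)$ and $(i',j')$ have the same stable 2-FWL color.*

A CAT sees the intervention only through a softmax over each neighborhood. This view is sufficient.

**Corollary 2.** *Fix $\epsilon$, $\rho$ and either strategy. Take $Y=A$, the KL or skip-gram loss, and generic $(\theta,\beta)$. Let $i\in G$ and $i'\in G'$ be non-isolated nodes.*

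*(a) For $r<\infty$, the scalar CAT gives $o_i=o_{i'}$ if and only if $(G,i)\cong(G',i')$.*

*(b) For $r=\infty$, it gives $o_i=o_{i'}$ if and only if $(i,i)$ and $(i',i')$ have the same Jordan color. With constant input features, no deeper or wider CAT using this intervention separates more.*

Finally, we compare models by the graphs that they separate through their multisets of node outputs, starting from constant features. We write $\preceq$ for "at most as powerful as" and $\prec$ for the strict relation.

**Corollary 3.** *With the scalar CATs of Corollary 2,*

$$
\text{Euclidean CATs}\ \preceq\ \text{spectral invariant GNNs}\ \prec\ \text{scalar CAT}_{r=\infty}\ \preceq\ \text{3-WL}\ \prec\ \text{scalar CAT}_{r<\infty}.
$$

*The last model separates all non-isomorphic graphs.*

## 5 Discussions

### 5.1 Comparisons between losses and widths

A wider embedding can fit more matrices, yet its mean Gram matrix separates fewer graphs in the limit. The reason is that (3) concentrates as $r$ grows. By Theorems 1 and 2, all information beyond the Jordan colors is carried by finite-width fluctuations.

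The results also qualify the view of skip-gram as matrix factorization. For a given prior $A$, replacing the skip-gram loss by a squared loss strictly reduces the separating power at every width.

### 5.2 Potential limitations

The theorems concern exact equality of real numbers. We prove no lower bound on the gaps and no mixing bound for (3), so no efficient isomorphism test follows. We also do not certify any particular value of $\theta$.

Our model differs from the implementation in [4]. It changes the loss, averages over training noise, includes the temperature $\beta$, and fits the intervention without a supervised term. The power of noiseless fixed-rank minimizers of the KL and skip-gram losses is not determined here.

## 6 Conclusion

We have characterized the separating power of structural interventions learned with noise. Euclidean fitting stays within spectral information. KL and skip-gram fitting are complete at every finite width and coincide with symmetrized pair refinement at infinite width. One conjoint attention layer suffices to use this power. How large the separations are, as a function of width and graph size, remains open.

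## Appendix A. Basic properties and proof of Proposition 1

**Lemma 1.** *For each of the three losses, the quantities in (4) are well defined, and the following hold.*

*(a) $C^{(\infty)}$ is real-analytic in $\theta$. So is $\mathbb E_Y\,p(VV^T)$, for every finite $r$ and polynomial $p$.*

*(b) $C^{(r)}\to C^{(\infty)}$ as $r\to\infty$.*

*(c) If $\lambda>a\|Y\|$, with $\|\cdot\|$ the operator norm, then the skip-gram quantities in (a) tend to the KL quantities as $\kappa\downarrow0$.*

*Proof.* For $K\succeq0$ we have $|K_{ij}|\le\operatorname{tr}K$ and $|\langle Y,K\rangle|\le\|Y\|\operatorname{tr}K$.

(a) On a complex neighborhood of any positive $\theta$,

$$
\operatorname{Re}F_Y(K)\ge c\operatorname{tr}K-c'\quad\text{for some }c>0 .
$$

For the Euclidean and KL losses, this holds because $\sum_iK_{ii}^2$ and $\sum_ie^{K_{ii}}$ grow superlinearly in $\operatorname{tr}K$. The skip-gram loss is bounded below at positive $\theta$. A sufficiently small complex change of $\theta$ changes it by at most $\eta(1+|x|)$, for any prescribed $\eta>0$, and weight decay absorbs this change. The integrals defining (3) and its moments are therefore holomorphic near positive $\theta$.

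The same bound shows that $\Phi_Y$ has compact sublevel sets in the positive definite cone. Its Hessian is positive definite. So its minimizer is unique, and is analytic by the implicit function theorem.

(b) For $r>N$, the Wishart change of variables gives $K=VV^T$ a density proportional to

$$
e^{-rF_Y(K)/2}(\det K)^{(r-N-1)/2}=e^{-(r-N-1)\Phi_Y(K)/2}\,e^{-(N+1)F_Y(K)/2}.
$$

The last factor is positive and integrable, with a finite first moment. Outside any neighborhood of its minimizer, $\Phi_Y$ exceeds its minimum by a positive constant. Hence the mean converges to the minimizer.

(c) As $\kappa\downarrow0$, the skip-gram loss converges locally uniformly to the KL loss. It is always at least $-ayx$, so $F_Y(K)\ge(\lambda-a\|Y\|)\operatorname{tr}K$ uniformly in $\kappa$. Dominated convergence handles finite $r$. For $r=\infty$, the minimizers stay in a compact subset of the open cone, and every limit point is the KL minimizer. ∎

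**Reduction to identities.** The equalities considered in Section 4 form a countable family of equalities between analytic functions on a connected parameter domain. A nonzero analytic function vanishes only on a null set. Thus, for generic hyperparameters, each equality holds only if it holds identically.

Moreover, a linear identity between the skip-gram quantities in Lemma 1(a) implies the same identity for the KL loss. It holds on an open set by (c), and then everywhere by (a). It is therefore enough to study identities for the KL loss.

**Proof of Proposition 1.** For orthogonal $Q$, the Euclidean loss satisfies $F_{QYQ^T}(QKQ^T)=F_Y(K)$. Hence $C^{(r)}(QYQ^T)=QC^{(r)}(Y)Q^T$. In particular, $C^{(r)}(Y)$ commutes with every orthogonal matrix that preserves the eigenspaces of $Y$. It therefore acts as a scalar on each eigenspace. Cospectral priors are orthogonally conjugate, so they give the same scalars. ∎

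## Appendix B. Proof of Theorem 1

We use Hilbert's irreducibility theorem in its density form [23, §3.4]. If $f\in\mathbb Q[d_1,\dots,d_N,z]$ is irreducible and monic of positive degree in $z$, then $f(d,z)$ is irreducible in $\mathbb Q[z]$ for all but $o(n^N)$ points $d\in[n]^N$.

Call a matrix *admissible* if it is symmetric, has nonnegative integer entries, and has even diagonal. Its *mass* is the sum of its entries. Throughout, $P$ denotes a permutation matrix.

**Lemma 2.** *Let $\varphi$ be a nonzero real homogeneous polynomial on $\mathbb R^N$. There is an admissible $N\times N$ matrix $M$, with distinct diagonal entries and a simple eigenvalue $\mu\ne0$, such that:*

*(i) a unit eigenvector $w$ for $\mu$ satisfies $\varphi(w)\ne0$;*

*(ii) if an admissible matrix has order at most $N$, has mass at most that of $M$, and has $\mu$ as an eigenvalue, then it equals $PMP^T$ for some $P$.*

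*Proof.* We take $M=D+H$, where $D=\operatorname{diag}(2d_1,\dots,2d_N)$, and $H$ is symmetric with zero diagonal and positive integers elsewhere.

*Step 1: eigenvectors.* Consider the complex symmetric matrices that have an eigenvector on $\{\varphi=0\}$. They form the projection of the closed set

$$
\{(M,[w]):Mw\wedge w=0,\ \varphi(w)=0\}
$$

along projective space, so they form a Zariski closed set. This set is proper. Indeed, almost every real orthonormal basis avoids $\{\varphi=0\}$, and we may assign distinct eigenvalues to such a basis. Let $g$ be a nonzero polynomial vanishing on the set.

Positive integer points are Zariski dense, so we can fix $H$ such that $d\mapsto g(D+H)$ is a nonzero polynomial. Let $\sigma$ be the mass of $H$.

*Step 2: irreducibility.* We claim that $f(d,z)=\det(zI-D-H)$ is irreducible. In the variables $y_i=z-2d_i$, it is the multiaffine polynomial

$$
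\prod_iy_i-\sum_{i<j}H_{ij}^2\prod_{u\ne i,j}y_u+(\text{terms of lower degree}).
$$

A nontrivial factorization would split the $y_i$ into two nonempty disjoint sets, one for each factor. There is no term of degree $N-1$, so neither factor has a term omitting exactly one of its variables. For $i,j$ in different sets, the coefficient of $\prod_{u\ne i,j}y_u$ would then vanish. This contradicts $H_{ij}>0$.

*Step 3: nearby matrices.* Let $\mathcal R$ be the finite set of symmetric integer matrices with entries in $[-2\sigma,2\sigma]$ and nonnegative off-diagonal entries. For $R\in\mathcal R\setminus\{H\}$, the polynomial

$$
\det(zI-D-R)-\det(zI-D-H)\tag{6}
$$

in $(d,z)$ is nonzero. Otherwise $R$ and $H$ would have the same principal minors. Those of order one give $R_{ii}=0$, and those of order two then give $R_{ij}^2=H_{ij}^2$, so $R=H$.

*Step 4: choice of $d$.* A nonzero polynomial has $O(n^{N-1})$ zeros in $[n]^N$. By Hilbert's theorem we can therefore choose distinct positive integers $d_i$ such that:

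- $g(M)\ne0$;
- the characteristic polynomial of $M$ is irreducible over $\mathbb Q$;
- every polynomial (6) remains nonzero as a polynomial in $z$.

Let $\mu$ be the largest eigenvalue of $M$. It is positive and simple, and (i) holds.

Let $M_1$ be as in (ii). The minimal polynomial of $\mu$ has degree $N$, so $M_1$ has order $N$ and is cospectral with $M$. Their traces agree. Hence the off-diagonal part of $M_1$ has mass at most $\sigma$, and thus operator norm at most $\sigma$.

By Weyl's inequality, the sorted diagonals of $M$ and $M_1$ are both within $\sigma$ of the common sorted spectrum. So $P^TM_1P=D+R$ for some $P$ and some $R\in\mathcal R$. Cospectrality makes (6) vanish, which forces $R=H$. ∎

For a polynomial $p$ in the entries of a symmetric matrix, write

$$
p[w]=p(ww^T),\qquad \bar p(w)=\sum_{P:\,P^TYP=Y}p[Pw].
$$

For a second polynomial $p'$, define $\bar p'$ in the same way using $Y'$.

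**Proposition 2.** *Fix $r<\infty$ and the KL loss. Let $Y,Y'$ have orders $N,N'$. Let $p,p'$ be homogeneous of the same degree $q\ge1$, with $\bar p$ and $\bar p'$ nonzero. Suppose that $\mathbb E_Y\,p(VV^T)=\mathbb E_{Y'}\,p'(V'V'^T)$ for all $\theta$. Then $N=N'$, and some $P_0$ satisfies*

$$
P_0^TY'P_0=Y,\qquad \bar p(w)=\bar p'(P_0w)\ \text{ for all }w .
$$

*Proof.* By symmetry assume $N\ge N'$. Let $\varphi$ be the product of the nonzero polynomials among

$$
\bar p(w),\qquad w^T(P^TYP-Y)w,\qquad w^T(P^TY'P-Y)w,\qquad \bar p(w)-\bar p'(Pw).
$$

Here $P$ ranges over all permutation matrices, and the last two families are included only if $N=N'$. Take $M,\mu,w$ from Lemma 2, and let $2n$ be the mass of $M$.

*Step 1: a Gaussian identity.* Stack $V$ and $V'$ into $U\in\mathbb R^{(N+N')\times r}$. Put $K=VV^T$, $K'=V'V'^T$, $z=r\lambda$, and

$$
\mathcal A=\langle Y,K\rangle+\langle Y',K'\rangle,\qquad
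\mathcal E=\sum_{u,v}e^{K_{uv}}+\sum_{u,v}e^{K'_{uv}} .
$$

Multiplying the hypothesis by both normalizing constants gives

$$
\int\big(p(K)-p'(K')\big)\exp\!\Big(\tfrac{ra}2\mathcal A-\tfrac{rb}2\mathcal E-\tfrac z2\|U\|_F^2\Big)\,dU=0 .
$$

Differentiate $m$ times in $a$ and $n$ times in $b$, and let $a,b\downarrow0$. Since $\mathcal E^n=O(e^{n\|U\|_F^2})$, dominated convergence applies for large $z$. With $Q_m=(p(K)-p'(K'))\mathcal A^m$, we obtain

$$
\int Q_m\,\mathcal E^n\,e^{-z\|U\|_F^2/2}\,dU=0\qquad(m\ge0,\ z\text{ large}).\tag{7}
$$

*Step 2: expansion over multigraphs.* Expand $\mathcal E^n$ over sequences of $n$ ordered pairs $(u,v)$, each lying in one of the two blocks. Associate to each sequence the matrix $\widetilde M=\sum(e_ue_v^T+e_ve_u^T)$. Then

$$
\mathcal E^n=\sum_{\widetilde M}c(\widetilde M)\exp\!\big(\tfrac12\operatorname{tr}U^T\widetilde MU\big).
$$

The sum runs over all admissible $\widetilde M=M_1\oplus M_2$ of mass $2n$, with blocks of orders $N,N'$. The coefficient $c(\widetilde M)>0$ counts sequences. It is unchanged by permutations within a block, and by exchanging the blocks when $N=N'$.

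Let $\Gamma_m(\Sigma)$ be the expectation of $Q_m$ when the columns of $U$ are independent centered Gaussians with covariance $\Sigma\succeq0$. By Wick's formula, $\Gamma_m$ is a homogeneous polynomial of degree $q+m$. Equation (7) becomes

$$
\sum_{\widetilde M}c(\widetilde M)\det(zI-\widetilde M)^{-r/2}\,\Gamma_m\big((zI-\widetilde M)^{-1}\big)=0 .\tag{8}
$$

This is a finite sum. Write each determinant power as a product over the real eigenvalues, using principal branches. Then (8) continues analytically to $\operatorname{Im}z>0$.

*Step 3: the singularity at $\mu$.* By Lemma 2(ii), a block with eigenvalue $\mu$ equals some $PMP^T$. It uses all the mass, so the other block is zero. The matrices in (8) with eigenvalue $\mu$ are thus exactly

$$
PMP^T\oplus0\qquad\text{and, if }N=N',\qquad0\oplus PMP^T .
$$

They are distinct, because $M$ has distinct diagonal entries and is nonzero. They all have the same spectrum and the same coefficient $c$. In each of them $\mu$ is simple, with unit eigenvector $\tilde w=(Pw,0)$ or $(0,Pw)$ respectively.

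Multiply (8) by $(z-\mu)^{q+m}\det(zI-(M\oplus0))^{r/2}$, and let $z\to\mu$ from above. Terms without the eigenvalue $\mu$ tend to zero. For the others, $(z-\mu)(zI-\widetilde M)^{-1}\to\tilde w\tilde w^T$. Hence the values $\Gamma_m(\tilde w\tilde w^T)$ sum to zero.

Covariance $\tilde w\tilde w^T$ means that $U=\tilde w\xi^T$, with $\xi$ a standard Gaussian vector in $\mathbb R^r$. After dividing by $\mathbb E\|\xi\|^{2(q+m)}>0$, we get, for every $m\ge0$,

$$
\sum_Pp[Pw]\,(w^TP^TYPw)^m=
\begin{cases}
\sum_Pp'[Pw]\,(w^TP^TY'Pw)^m,&N=N',\\
0,&N>N'.
\end{cases}\tag{9}
$$

*Step 4: recovering the prior.* The sequences $(x^m)_{m\ge0}$ for distinct real $x$ are linearly independent. Compare the coefficients of $(w^TYw)^m$ in (9). Since $\varphi(w)\ne0$, the contributing permutations are exactly those with $P^TYP=Y$ on the left and $P^TY'P=Y$ on the right.

The left coefficient is $\bar p(w)\ne0$. Therefore $N=N'$, and some $P_0$ satisfies $P_0^TY'P_0=Y$. The right coefficient is then $\bar p'(P_0w)$. So the polynomial $\bar p(\cdot)-\bar p'(P_0\,\cdot)$ vanishes at $w$. If it were nonzero, it would be a factor of $\varphi$. Hence it vanishes identically. ∎

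**Proof of Theorem 1.** The "if" directions follow from the permutation equivariance of (3). For the converses, Appendix A reduces the hypothesis to an identity for the KL loss.

For (a), apply Proposition 2 to $p=K_{ij}$ and $p'=K'_{i'j'}$. The monomials of $\bar p$ are exactly the $w_uw_v$ with $\{u,v\}$ in the orbit of $\{i,j\}$ under the automorphisms of $Y$. The identity $\bar p(w)=\bar p'(P_0w)$ therefore says that an isomorphism carries this orbit onto the orbit of $\{i',j'\}$. Composing with an automorphism gives the required map.

For (b), use $p=\prod_{i\in T}K_{ii}$ and $p'=\prod_{i\in T'}K'_{ii}$. The monomials of $\bar p$ now correspond to the sets in the orbit of $T$, and the same argument applies. ∎

## Appendix C. Proof of Theorem 2

To compare two priors, we work in $\mathcal S=\operatorname{Sym}_N\times\operatorname{Sym}_{N'}$ with componentwise operations. Its elements are functions on the *positions* $[N]^2\sqcup[N']^2$. In this appendix, $I$, $J$, $Y$ and $C^{(\infty)}$ denote the corresponding pairs.

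Put $X*Z=XZ+ZX$. Let $\mathcal J$ be the smallest subspace of $\mathcal S$ that contains $I,J,Y$ and is closed under $\circ$ and $*$. It is closed under matrix powers, and also under $(X,Z)\mapsto XZX$, because

$$
2XZX=X*(X*Z)-X^2*Z .
$$

The next lemma collects standard facts; compare [13].

**Lemma 3.**

*(a) $\mathcal J$ consists of the functions that are constant on Jordan color classes.*

*(b) The Jordan color $\chi(i,i)$ determines the multiset of pairs $(\chi(i,u),\chi(u,u))$ over all nodes $u$.*

*(c) If some Jordan color occurs in both priors, then the two components of every $X\in\mathcal J$ have the same entry sum. In particular, every color occurs equally often in both priors.*

*Proof.* (a) By polynomial interpolation, a subspace that contains $J$ and is closed under $\circ$ contains the indicators of the level sets of its elements. Let $\mathcal J_n$ be the span of the indicators $\mathbf 1_c$ of the classes of $\chi_n$. Then $\mathcal J_0$ is generated under $\circ$ by $I,J,Y$.

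The entry $(\mathbf 1_c*\mathbf 1_d)_{ij}$ counts the occurrences of $\{c,d\}$ in (1), twice if $c=d$. So $\mathcal J_{n+1}$ is generated under $\circ$ by $\mathcal J_n$ and these products. The increasing sequence $\mathcal J_n$ therefore stabilizes at $\mathcal J$.

(b) Applying (1) to $(i,i)$ gives the multiset of the $\chi(i,u)$. Now apply it to $(i,u)$ with $u\ne i$. The only inner pairs containing a diagonal color come from the nodes $i$ and $u$. Thus $\chi(i,u)$ determines $\{\chi(i,i),\chi(u,u)\}$, and together with $\chi(i,i)$ it determines $\chi(u,u)$.

(c) The element $JXJ\in\mathcal J$ is constant on each component, with value the entry sum of that component of $X$. By (a), a common color makes the two values equal. ∎

**The "if" direction.** Minimize the sum of the two objectives $\Phi$ over the positive definite elements of $\mathcal J$. A minimizer $K$ exists by compactness of sublevel sets. The gradient in $\mathcal S$ at $K$ is

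$$
\partial_x\psi(K,Y)+\lambda I-K^{-1},
$$

where the first term is evaluated entrywise. That term lies in $\mathcal J$ by Lemma 3(a), and $K^{-1}$ is a polynomial in $K$. So the gradient lies in $\mathcal J$. It is also orthogonal to $\mathcal J$, and is therefore zero. Strict convexity gives $C^{(\infty)}=K\in\mathcal J$.

**The "only if" direction.** We use Ax's theorem [20]: if $m\ge1$ and $x_1,\dots,x_m\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m})\ge m+1 .
$$

**Proposition 3.** *Under the KL loss, a linear form on $\mathcal S$ with rational coefficients that vanishes on $C^{(\infty)}$ for all $\theta$ vanishes on $\mathcal J$.*

*Proof.* Put $\Omega=J+(e-1)I$. Choose $a_0>0$ so small that all entries of $\Omega-a_0Y$ are positive. With $\exp$ applied entrywise, define

$$
S(U)=\Omega\circ\exp(U)-a_0Y .
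$$

Restrict to $\theta=(a_0t,t,1)$ and write $C^{(\infty)}=I+X(t)$. The stationarity equation is

$$
X=(I+tS(X))^{-1}-I .\tag{10}
$$

By the implicit function theorem, (10) has a solution analytic near $t=0$ with $X(0)=0$. For small $t>0$, this solution gives a positive definite stationary point, and hence the minimizer. It is nonconstant, since $X'(0)=-S(0)$.

*Step 1: algebraic independence.* The entries of $X(t)$ generate a finitely generated torsion-free additive group of power series. Choose a $\mathbb Z$-basis $x_1,\dots,x_m$, and write

$$
X(t)=\sum_kx_k(t)B_k,\qquad \mathcal L=\operatorname{span}_{\mathbb R}\{B_1,\dots,B_m\},
$$

where the $B_k\in\mathcal S$ have integer entries. The $x_k$ are linearly independent over $\mathbb Q$. So a rational linear form vanishes on $X(t)$ identically if and only if it vanishes on $\mathcal L$. These forms cut out $\mathcal L$.

Let $z_k=e^{x_k}$. Every entry of $\exp(X)$ is a Laurent monomial in the $z_k$. By (10), all entries of $X$ lie in $\mathbb C(t,z_1,\dots,z_m)$, and hence so do the $x_k$. By Ax's theorem, this field has transcendence degree at least $m+1$. Therefore $t,z_1,\dots,z_m$ are algebraically independent over $\mathbb C$.

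*Step 2: from the curve to the subspace.* Let $S_\zeta$ be obtained from $S(X)$ by replacing each $z_k$ by an indeterminate $\zeta_k$. Let $\ell$ be a rational form vanishing on $\mathcal L$. By (10), the rational function

$$
\ell\big((I+\tau S_\zeta)^{-1}-I\big)
$$

vanishes at $(\tau,\zeta)=(t,z)$. By Step 1 it is identically zero.

For $U=\sum_ku_kB_k\in\mathcal L$, substitute $\zeta_k=e^{u_k}$, so that $S_\zeta=S(U)$. The coefficients of $\tau$ and $\tau^2$ give $\ell(S(U))=\ell(S(U)^2)=0$. Since $\ell$ was arbitrary,

$$
S(U)\in\mathcal L\quad\text{and}\quad S(U)^2\in\mathcal L\qquad\text{for all }U\in\mathcal L.\tag{11}
$$

*Step 3: closure properties.* Differentiating $S(sU)$ at $s=0$ shows that $\Omega\circ U$ and $\Omega\circ U\circ U$ lie in $\mathcal L$. Entrywise multiplication by $\Omega$ is injective, so it maps $\mathcal L$ onto $\mathcal L$. Hence $U\circ U\in\mathcal L$, and $\mathcal L$ is closed under $\circ$ by polarization.

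The element $S(0)\in\mathcal L$ has no zero entry. Apply to it, entrywise, a polynomial that is $0$ at $0$ and $1$ at each of its entries. This gives $J\in\mathcal L$. Then $\Omega=\Omega\circ J\in\mathcal L$, so $I\in\mathcal L$ and $Y=(\Omega-S(0))/a_0\in\mathcal L$.

Finally, the map $S:\mathcal L\to\mathcal L$ has the invertible derivative $U\mapsto\Omega\circ U$ at $0$. Its image thus contains a nonempty open subset of $\mathcal L$. By (11), $Z^2\in\mathcal L$ for all $Z$ in that open set. This is a polynomial condition, so it holds for all $Z\in\mathcal L$. Polarization gives closure under $*$. We conclude that $\mathcal J\subseteq\mathcal L$.

A rational form that vanishes on $I+X(t)$ for all small $t>0$ vanishes on $I$, by letting $t\to0$. It therefore vanishes on $X(t)$, on $\mathcal L$, and on $\mathcal J$. ∎

Now suppose that two entries of $C^{(\infty)}$ agree at a generic $\theta$. By Appendix A, they agree identically under the KL loss. Proposition 3, applied to their difference, shows that every element of $\mathcal J$ agrees at these two positions. By Lemma 3(a), the positions have the same Jordan color. This proves Theorem 2. ∎

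## Appendix D. Proof of Corollary 1

The argument uses the matrix-unit technique of Jacobson's coordinatization theorem [24]. We again work with pairs of matrices, one for each graph.

Let $\mathcal W$ be the smallest space of pairs of square matrices that contains $I,J,A$ and is closed under $\circ$ and ordinary products. The proof of Lemma 3(a), with $\mathbf 1_c\mathbf 1_d$ in place of $\mathbf 1_c*\mathbf 1_d$, shows that $\mathcal W$ consists of the functions constant on stable 2-FWL classes. Let $\widehat{\mathcal J}$ be the space $\mathcal J$ for the priors $\widehat A$. By Theorem 2 and Lemma 3(a), it suffices to show that the $(1,2)$ blocks of the elements of $\widehat{\mathcal J}$ form exactly $\mathcal W$.

The symmetric block matrices with all blocks in $\mathcal W$ include $I,J,\widehat A$ and are closed under $\circ$ and $*$. This gives one inclusion.

For the other, let $E_{gh}$ be the $3\times3$ matrix units. For $g\ne h$, put

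$$
X[gh]=E_{gh}\otimes X+E_{hg}\otimes X^T,\qquad \mathcal D_{gh}=\{X:X[gh]\in\widehat{\mathcal J}\}.
$$

The level sets of $\widehat A$ show that $E_{gg}\otimes I$, $I[gh]$ and $I_3\otimes A$ lie in $\widehat{\mathcal J}$. For distinct $g,h,k$,

$$
X[gh]*Z[hk]=(XZ)[gk].
$$

Taking $X=I$ or $Z=I$ shows that the six spaces $\mathcal D_{gh}$ are one space $\mathcal D$. The same identity shows that $\mathcal D$ is closed under products. It is also closed under $\circ$ and contains $I$. It contains $A$ and $J$ because

$$
(I_3\otimes A)*I[12]=2A[12],\qquad (E_{11}\otimes I)*\big((E_{22}\otimes I)*J\big)=J[12].
$$

Hence $\mathcal W\subseteq\mathcal D$. ∎

## Appendix E. Proof of Corollary 2

With constant features, $f_{ij}=1/n_i$, where $n_i=|\mathcal N_i|$. Set $\rho=1$ for the Explicit strategy. Then both strategies give

$$
o_i=1+\frac{\epsilon}{n_i}\left(\frac{1-\rho}{n_i}+\frac{\rho}{\sum_{j\in\mathcal N_i}e^{\beta(C_{ij}-C_{ii})}}\right).
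$$

This is analytic in $\theta$ and in $\beta\in\mathbb R$. Equality of two outputs at a generic point therefore implies equality everywhere, including near $\beta=0$. There,

$$
o_i\big|_{\beta=0}=1+\frac\epsilon{n_i^2},\qquad
\partial_\beta o_i\big|_{\beta=0}=-\frac{\epsilon\rho}{n_i^3}\,p_i(C),\qquad
p_i(K)=\sum_{j\in\mathcal N_i}(K_{ij}-K_{ii}).
$$

Thus $n_i=n_{i'}\ge2$, and $p_i(C)=p_{i'}(C')$ identically. By Appendix A, we may assume that the loss is KL.

(a) The squares $w_u^2$ occurring in $\bar p_i$ are exactly those with $u$ in the orbit of $i$. In particular $\bar p_i\ne0$, and likewise for $i'$. Proposition 2 gives an isomorphism carrying the orbit of $i$ onto the orbit of $i'$. The converse follows from equivariance.

(b) By Proposition 3, the form $p_i-p_{i'}$ vanishes on $\mathcal J$. Apply it to the indicator of the color class of $(i,i)$, which is supported on diagonal positions. The value is $-(n_i-1)\ne0$ unless $(i',i')$ lies in that class. So the two colors agree.

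Conversely, $A_{iu}$ and $C^{(\infty)}_{iu}$ are functions of $\chi(i,u)$. By Lemma 3(b) and induction over the layers, the feature of node $i$ in any CAT is a function of $\chi(i,i)$. ∎

## Appendix F. Proof of Corollary 3

An isolated node has output $1+\epsilon$, and every other node has a smaller output. So if two graphs have equal output multisets, either both are edgeless of the same order, or two non-isolated nodes have equal outputs. By Corollary 2, the finite-width scalar CAT is complete. By Corollary 2 and Lemma 3(c), the infinite-width scalar CAT separates exactly the graphs whose multisets of Jordan colors differ. The 2-FWL colors refine the Jordan colors, and no level of WL is complete [25]. This proves the last two relations.

Spectral invariant GNNs have the power of node refinement in which each pair $(i,j)$ is labeled by the eigenvalues of $A$ and the $(i,j)$ entries of the corresponding projectors [8]. Graphs that they do not separate are cospectral. By Proposition 1, the Euclidean intervention on two such graphs is the same function of the pair label, and so is $A$. Induction over the layers gives the first relation.

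Equal multisets of Jordan colors give equal traces of all powers of $A$, and hence equal spectra. The Jordan color of $(i,j)$ determines every $(A^n)_{ij}$, and hence the spectral label. By Lemma 3(b), the Jordan colors are therefore at least as powerful as spectral invariant GNNs.

For strictness we use the characterization of Gai et al. [8]. A *parallel tree* is obtained from a tree by replacing each edge with a bundle of paths between its endpoints. For every connected graph $F$ that is not a parallel tree, there are two graphs that spectral invariant GNNs do not separate and that receive different numbers of homomorphisms from $F$.

Let $F$ be the $2\times4$ grid. It has no cut vertex, so as a parallel tree it would be a single bundle. A bundle has at most two nodes of odd degree, whereas $F$ has four. So $F$ is not a parallel tree.

With $X=A\circ A^3$, the number of homomorphisms from $F$ is the entry sum of $X\circ(AXA)$. This matrix lies in $\mathcal J$, so the count is determined by the multiset of Jordan colors. The infinite-width scalar CAT therefore separates the two graphs supplied by [8]. ∎
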